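# VARIATIONAL ASYMPTOTIC DEVELOPMENTS OF SADDLE VALUES WITHOUT COMPACTNESS: A CHARACTERIZATION AND SHARP FLUCTUATION BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first order development of the value of $f+a_\epsilon g+h_\epsilon$, where $f$ is lower-upper semicontinuous on a product of Hausdorff spaces and the duality gap is $o(a_\epsilon)$. Mentagui obtained this development along relatively compact families of approximate saddle points. Under a zero order consistency condition, we replace compactness by the absence of a triangular configuration, called a ladder, and recover his two central theorems. For bounded $g$ and uniformly negligible $h_\epsilon$, the development holds for every such $f$ if and only if $g$ has no ladder. For $h_\epsilon=0$ we determine exactly how often the difference quotient of the value can cross a given interval, and we give a sharp bound on its variation for regularizers of Tikhonov type. Finally, let the data be real valued and convex in the minimizing variable on a closed bounded convex subset $X$ of a Banach space, with $g$ bounded and equi-Lipschitz in that variable. With no hypothesis on the gap, the upper value has a development for all such data if and only if $X$ is weakly compact.

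*2020 Mathematics Subject Classification:* 49K40, 49J35, 90C31, 90C47, 46B10.

*Key words:* generalized regularizations, variational asymptotic developments, saddle functions, marginal value, weak compactness.

## 1. Introduction

A standard way of stabilizing a minimization or saddle point problem is to add a small regularizing term to its objective $f$. One then wants to know which solutions are selected, and at what cost in the optimal value. Both questions concern the first order behavior of
$$F_\epsilon(x,y)=f(x,y)+a_\epsilon g(x,y)+h_\epsilon(x,y),\qquad a_\epsilon>0,\quad a_\epsilon\to0 .$$
For minimization problems this is the viscosity method studied by Attouch [1].

Mentagui [16, Theorem 10.2] treats saddle functions on Hausdorff spaces. He assumes that $f$ and $g$ are lower semicontinuous in $x$ and upper semicontinuous in $y$, that the set $S$ of saddle points of $f$ is nonempty, and that
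$$\sup_{y'}h_\epsilon(x,y')-\inf_{x'}h_\epsilon(x',y)=o(a_\epsilon)\quad\text{for all }(x,y).\tag{1.1}$$
He also assumes that $F_\epsilon$ has a relatively compact family of approximate saddle points with duality gap $o(a_\epsilon)$. Every cluster point $(\bar x,\bar y)$ is then a saddle point of $g$ on $S$, and the regularized value is
$$f(\bar x,\bar y)+a_\epsilon g(\bar x,\bar y)+\sup_y\inf_xh_\epsilon+o(a_\epsilon).$$
His Theorem 3.2 is the corresponding statement for minimization.

Formulas of this kind go back to Mills [18] and Gol'shtein [8]. They were extended by Correa and Seeger [5], Bonnans and Shapiro [3, Theorem 4.24], Milgrom and Segal [17, Theorem 5], and recently by Meitz and Shapiro [15]. These results use compactness, or the existence of cluster points of the perturbed solutions. For a single infimum of bounded functions no such hypothesis is needed, as shown by Römisch [19] and by Cárcamo, Cuevas and Rodríguez [4]. In that case the value is concave in the parameter, a property that saddle values lack.

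Our purpose is to find what replaces compactness for saddle values. The results are the following.

1. For consistent families of approximate saddle points, compactness can be replaced by the absence of a *ladder* (Theorem 3.3). The first order coefficient then exists in $\overline{\mathbb R}$. Both theorems of [16] are special cases.
2. For bounded $g$ and uniformly negligible $h_\epsilon$, the absence of a ladder of $g$ is necessary and sufficient for the development to hold for every lower-upper semicontinuous $f$ satisfying the gap condition (Theorem 4.1). The coefficient is finite and explicit, and $f$ need not have a saddle point.
3. For $h_\epsilon=0$, the largest possible number of crossings of an interval by the difference quotient equals the largest height of a finite ladder (Theorem 5.1). For $g(x,y)=\varphi(x)-\psi(y)$ with $\varphi,\psi\ge0$, the quotient satisfies a sharp variation bound (Theorem 5.2).
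4. For real valued data convex in $x$ on a closed bounded convex set $X$, with $g$ bounded and $1$-Lipschitz in $x$, the gap condition can be dropped as well. The upper value always has a development exactly when $X$ is weakly compact. On the unit ball of an infinite dimensional Hilbert space, the largest number of crossings of an interval of length $\delta$ is $\exp(\pi/\delta+O(\ln(1/\delta)))$ (Theorem 6.1).

The ladder condition is a one-sided topological variant of Grothendieck's double limit condition [9]. Triangular configurations also occur in James's description of weak compactness [13], and as obstructions to the existence of a mixed value in Hanneke, Livni and Moran [10] and Holzman [12]. Here they obstruct the differentiability of a value that exists. The device of testing the solutions of one perturbed problem in another is classical in the works on marginal values cited above.

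Section 2 collects notation and known tools. Section 3 proves the general theorem and Section 4 the characterization. Section 5 deals with fluctuations and Section 6 with the convex case.

## 2. Notations and preliminaries

Let $X,Y$ be nonempty Hausdorff spaces. We denote by $\mathcal F$ the class of functions $X\times Y\to\overline{\mathbb R}$ that are lower semicontinuous in $x$ for each $y$ and upper semicontinuous in $y$ for each $x$. For the discrete topologies every function belongs to $\mathcal F$, so arbitrary functions on arbitrary sets are covered. Put
$$\overline V(f)=\inf_x\sup_yf(x,y),\qquad \underline V(f)=\sup_y\inf_xf(x,y).$$
We say that $f$ *has a value* $V(f)$ if these numbers are equal and finite. In that case we write $v=V(f)$ and
$$X_\delta=\{x:\sup_yf(x,y)\le v+\delta\},\qquad Y_\delta=\{y:\inf_xf(x,y)\ge v-\delta\}.$$
These sets are nonempty for $\delta>0$, and closed if $f\in\mathcal F$. The set of saddle points is $S=X_0\times Y_0$.

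The parameter $\epsilon$ ranges over a subset of $]0,1]$ accumulating at $0$, and $g,h_\epsilon$ are real valued. We fix real constants $c_\epsilon$ and write
$$F_\epsilon=f+c_\epsilon+a_\epsilon g_\epsilon,\qquad g_\epsilon=g+\frac{h_\epsilon-c_\epsilon}{a_\epsilon}.$$

**Definition 2.1.** A *scheme* is a family $(x_\epsilon,y_\epsilon)$ such that $M^+_\epsilon=\sup_yF_\epsilon(x_\epsilon,y)$ and $M^-_\epsilon=\inf_xF_\epsilon(x,y_\epsilon)$ are finite and $M^+_\epsilon-M^-_\epsilon=o(a_\epsilon)$. If $f$ has a value $v$, we put
$$q_\epsilon=\frac{F_\epsilon(x_\epsilon,y_\epsilon)-v-c_\epsilon}{a_\epsilon},$$
and we call the scheme *consistent* if
$$\limsup_{\epsilon\to0}f(x_\epsilon,y)\le v\le\liminf_{\epsilon\to0}f(x,y_\epsilon)\quad\text{for all }(x,y).$$

The numbers $F_\epsilon(x_\epsilon,y_\epsilon)$, $\underline V(F_\epsilon)$ and $\overline V(F_\epsilon)$ lie in $[M_\epsilon^-,M_\epsilon^+]$. A first order development of one is therefore a development of all three.

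Besides Ramsey's theorem for pairs, we use the following known results.

**Theorem 2.2** (Fan [6]). *Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space and $D$ a nonempty convex set. If $\Phi:K\times D\to\mathbb R$ is affine in each variable and continuous in the first, then $\min_K\sup_D\Phi=\sup_D\min_K\Phi$.*

**Theorem 2.3** (James [13]; see also [14, Theorem 3.1]). *A closed bounded convex subset of a Banach space fails to be weakly compact if and only if it contains a sequence $(u_i)_{i\ge0}$ such that*
$$\inf_{j\ge1}\operatorname{dist}(\operatorname{conv}\{u_i:i<j\},\operatorname{conv}\{u_i:i\ge j\})>0 .$$

**Theorem 2.4** (Hilbert's inequality; see [11]). *The $n\times n$ matrix with entries $1/(k-l)$ for $k\ne l$ and zero diagonal has Euclidean operator norm at most $\pi$.*

## 3. Generalized regularizations without compactness

Consistency is a condition of order zero, and it is usually easy to check.

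**Lemma 3.1.** *Suppose that $f$ has a value. A scheme is consistent if, for all $(x,y)$,*
$$\limsup a_\epsilon g_\epsilon(x,y_\epsilon)\le0\le\liminf a_\epsilon g_\epsilon(x_\epsilon,y).$$

*Proof.* For every $x$,
$$M^-_\epsilon-c_\epsilon\le f(x,y_\epsilon)+a_\epsilon g_\epsilon(x,y_\epsilon).\tag{3.1}$$
Hence $\limsup(M^-_\epsilon-c_\epsilon)\le\inf_x\sup_yf=v$. Symmetrically, $\liminf(M^+_\epsilon-c_\epsilon)\ge v$. Thus $M^\pm_\epsilon-c_\epsilon\to v$, and (3.1) gives $\liminf f(x,y_\epsilon)\ge v$. The other inequality is symmetric. □

**Definition 3.2.** A *ladder of $g$* consists of real numbers $\alpha<\beta$ and sequences $(u_i)_{i\ge0}$ in $X$, $(w_j)_{j\ge1}$ in $Y$ such that, for all $i$ and $j$,
$$g(u_i,\cdot)<\alpha\ \text{ on }\ \overline{\{w_n:n>i\}},\qquad g(\cdot,w_j)>\beta\ \text{ on }\ \overline{\{u_n:n\ge j\}}.\tag{3.2}$$
A scheme *carries a ladder* if there are $\alpha<\beta$ and parameters $\epsilon_i\to0$, $\eta_j\to0$ such that (3.2) holds for $u_i=x_{\epsilon_i}$ and $w_j=y_{\eta_j}$, with $g$ replaced by $g_{\epsilon_i}$ in the first inequality and by $g_{\eta_j}$ in the second.

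Given a scheme, let $A_\delta$ and $B_\delta$ be the closures of $\{x_\epsilon:\epsilon\le\delta\}$ and $\{y_\epsilon:\epsilon\le\delta\}$. Put
$$G_\epsilon=\inf_{\delta>0}\sup_{y\in B_\delta}g_\epsilon(x_\epsilon,y),\qquad H_\epsilon=\sup_{\delta>0}\inf_{x\in A_\delta}g_\epsilon(x,y_\epsilon).$$

**Theorem 3.3.** *Let $f\in\mathcal F$ have a value $v$, and let $(x_\epsilon,y_\epsilon)$ be a consistent scheme that carries no ladder. Then:*

*(i) $q_\epsilon$, $G_\epsilon$ and $H_\epsilon$ have a common limit $\lambda\in\overline{\mathbb R}$. If it is finite, then*
$$F_\epsilon(x_\epsilon,y_\epsilon)=v+a_\epsilon\lambda+c_\epsilon+o(a_\epsilon).\tag{3.3}$$

*(ii) The cluster points of $(x_\epsilon)$ lie in $X_0$, and those of $(y_\epsilon)$ lie in $Y_0$.*

*(iii) If $(x^*,y^*)\in S$ satisfies*
$$\limsup\frac{\sup_yh_\epsilon(x^*,y)-c_\epsilon}{a_\epsilon}\le0\le\liminf\frac{\inf_xh_\epsilon(x,y^*)-c_\epsilon}{a_\epsilon},\tag{3.4}$$
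*then*
$$\limsup\Big[\frac{f(x_\epsilon,y^*)-v}{a_\epsilon}+g(x_\epsilon,y^*)\Big]\le\lambda\le\liminf\Big[\frac{f(x^*,y_\epsilon)-v}{a_\epsilon}+g(x^*,y_\epsilon)\Big].$$

*Proof.* (i) Fix $\epsilon$ and $\rho>0$. By consistency, $f(x_\epsilon,y_\eta)\ge v-\rho$ for all small $\eta$. Upper semicontinuity extends this inequality to some $B_\delta$. For $y\in B_\delta$ we obtain
$$a_\epsilon g_\epsilon(x_\epsilon,y)\le M^+_\epsilon-c_\epsilon-v+\rho .$$
Since $\rho$ is arbitrary, $a_\epsilon G_\epsilon\le M^+_\epsilon-c_\epsilon-v$. Together with the symmetric estimate, this gives
$$G_\epsilon-o(1)\le q_\epsilon\le H_\epsilon+o(1).$$
It remains to show that $\limsup H_\epsilon\le\liminf G_\epsilon$.

Otherwise take $\liminf G_\epsilon<\alpha<\beta<\limsup H_\epsilon$. Choose $\epsilon_0$ with $G_{\epsilon_0}<\alpha$, so that $g_{\epsilon_0}(x_{\epsilon_0},\cdot)<\alpha$ on some $B_\delta$. Choose $\eta_1<\min(\delta,\epsilon_0/2)$ with $H_{\eta_1}>\beta$, so that $g_{\eta_1}(\cdot,y_{\eta_1})>\beta$ on some $A_{\delta'}$. Choose $\epsilon_1<\min(\delta',\eta_1/2)$ with $G_{\epsilon_1}<\alpha$, and continue alternately. Each of these closed sets contains all the points chosen later in the same space. Hence the scheme carries a ladder, a contradiction.

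(ii) For a cluster point $\bar x$, lower semicontinuity and consistency give $f(\bar x,y)\le\limsup f(x_\epsilon,y)\le v$ for all $y$. The argument for $(y_\epsilon)$ is symmetric. This step does not use the ladder hypothesis.

(iii) Subtract $v+c_\epsilon$ from the inequalities $F_\epsilon(x_\epsilon,y^*)\le M^+_\epsilon$ and $F_\epsilon(x^*,y_\epsilon)\ge M^-_\epsilon$. Divide by $a_\epsilon$, and use (i) and (3.4). □

**Corollary 3.4.** *Let $f,g\in\mathcal F$, let $f$ have a value, and suppose that (3.4) holds at every point of $S$. Then a relatively compact consistent scheme carries no ladder. Each of its cluster points $(\bar x,\bar y)$ is a saddle point of $g$ on $S$, and (3.3) holds with $\lambda=g(\bar x,\bar y)$. Moreover, $g(x_\epsilon,\bar y)$ and $g(\bar x,y_\epsilon)$ tend to $\lambda$, while $f(x_\epsilon,\bar y)$ and $f(\bar x,y_\epsilon)$ equal $v+o(a_\epsilon)$.*

*Proof.* If the scheme carried a ladder, $(u_i)$ and $(w_j)$ would have cluster points $\bar u,\bar w$. By the proof of (ii), $(\bar u,\bar w)\in S$. From $g_{\epsilon_i}(u_i,\bar w)<\alpha$ and (3.4) we get $\limsup g(u_i,\bar w)\le\alpha$, so $g(\bar u,\bar w)\le\alpha$. Symmetrically $g(\bar u,\bar w)\ge\beta$, which is impossible.

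For $(x^*,y^*)\in S$ we have $f(x^*,y_\epsilon)\le v\le f(x_\epsilon,y^*)$. Hence (iii) and semicontinuity give
$$g(\bar x,y^*)\le\lambda\le g(x^*,\bar y).$$
This proves the saddle property and identifies $\lambda$. In particular, $g(x^*,\bar y)\ge\lambda$ at every cluster point $x^*$ of $(x_\epsilon)$. Compactness and lower semicontinuity then give $\liminf g(x_\epsilon,\bar y)\ge\lambda$. The remaining assertions follow from (iii) and symmetry. □

**Remark 3.5.** Corollary 3.4 contains the two central theorems of [16].

Under the hypotheses of [16, Theorem 10.2], $f$ has a value, because $S\neq\emptyset$ and $M^\pm_\epsilon$ are finite. Take $c_\epsilon=\underline V(h_\epsilon)$. By (1.1), condition (3.4) holds at every point of $X\times Y$, and $\overline V(h_\epsilon)=c_\epsilon+o(a_\epsilon)$. Compactness and semicontinuity bound $g(x,y_\epsilon)$ from above and $g(x_\epsilon,y)$ from below, so Lemma 3.1 gives consistency.

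For [16, Theorem 3.2], let $X$ be the constraint set, $Y$ a single point and $c_\epsilon=\inf h_\epsilon$. Then (3.4) is the hypothesis made there on $h_\epsilon$. For $s\in S$ we have
$$f(x_\epsilon)+a_\epsilon g(x_\epsilon)\le v+a_\epsilon g(s)+o(a_\epsilon).$$
Since $g(x_\epsilon)$ is bounded below, the scheme is consistent.

## 4. Characterization of the admissible regularizers

For $f$ with a value and $g$ bounded, define
$$G(x)=\inf_{\delta>0}\sup_{y\in Y_\delta}g(x,y),\qquad H(y)=\sup_{\delta>0}\inf_{x\in X_\delta}g(x,y),$$
$$\lambda_-=\sup_{\delta>0}\inf_{X_\delta}G,\qquad \lambda_+=\inf_{\delta>0}\sup_{Y_\delta}H .$$
These quantities replace the saddle value of $g$ on $S$, and they make sense when $S$ is empty.

**Theorem 4.1.** *Let $g:X\times Y\to\mathbb R$ be bounded. The following assertions are equivalent.*

*(a) $g$ has no ladder.*

*(b) Whenever $f\in\mathcal F$, $\sup|h_\epsilon-c_\epsilon|=o(a_\epsilon)$ and $(x_\epsilon,y_\epsilon)$ is a scheme, the function $f$ has a value and (3.3) holds with $\lambda=\lambda_-=\lambda_+$. Moreover, $(x_\epsilon,y_\epsilon)\in X_{Ca_\epsilon}\times Y_{Ca_\epsilon}$ for some $C$ and all small $\epsilon$, and $G(x_\epsilon)$ and $H(y_\epsilon)$ tend to $\lambda$.*

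*(c) Whenever $f\in\mathcal F$ and $f+tg$ has a saddle point with finite value for every $t\in\,]0,1]$, the function $t\mapsto V(f+tg)$ has a right derivative at $0$.*

No semicontinuity is required of $g$. For the necessity of (a) we need a function $f$ with prescribed regularized values.

**Lemma 4.2.** *Let $g$ be real valued, $\emptyset\ne T\subset[0,1]$ and $\nu:T\to\mathbb R$. Suppose that points $(x_t,y_t)$, $t\in T$, satisfy*
$$g(x_t,y_s)\le\frac{\nu(t)-\nu(s)}{t-s}\le g(x_s,y_t)\qquad(s<t).\tag{4.1}$$
*Put $U=\{x_t:t\in T\}$ and $W=\{y_t:t\in T\}$. On $U\times W$ let*
$$f^-(x,y)=\sup_{t:\,y_t=y}(\nu(t)-tg(x,y)),\qquad f^+(x,y)=\inf_{s:\,x_s=x}(\nu(s)-sg(x,y)).$$
*Then $f^-\le f^+$. Define $f$ on $U\times W$ as the point of $[f^-,f^+]$ nearest to $0$. Set $f=0$ on the rest of $\overline U\times\overline W$, $f=+\infty$ on $(X\setminus\overline U)\times\overline W$, and $f=-\infty$ on $X\times(Y\setminus\overline W)$. Then*
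$$(f+tg)(x_t,y)\le\nu(t)\le(f+tg)(x,y_t)\tag{4.2}$$
*for $t\in T$, $x\notin\overline U\setminus U$ and $y\notin\overline W\setminus W$. If $f$ is separately continuous on $\overline U\times\overline W$, in particular if $T$ is finite, then $f\in\mathcal F$.*

*Proof.* Condition (4.1) says that $\nu(t)-\nu(s)\le(t-s)g(x_s,y_t)$ for all $s,t\in T$. This is the inequality $f^-\le f^+$, and it shows that both functions are finite. For $x\in U$ and $y\in W$, (4.2) follows from $f^-\le f\le f^+$. Outside the closures it follows from the infinite values. The last assertion holds because $\overline U$ and $\overline W$ are closed. □

Given points $u_i$ and $w_j$, we call the pair $(u_i,w_j)$ *low* if $i<j$ and *high* if $i\ge j$. We shall move along the staircase
$$\xi_k=u_{\lceil k/2\rceil},\qquad\zeta_k=w_{\lfloor k/2\rfloor+1}\qquad(k\ge0).\tag{4.3}$$
The pair $(\xi_k,\zeta_k)$ is low for even $k$ and high for odd $k$. For $k<l$, the pair $(\xi_k,\zeta_l)$ is low and $(\xi_l,\zeta_k)$ is high.

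*Proof of Theorem 4.1.* (a) ⟹ (b). There is $K$ with $|g_\epsilon|\le K$ for small $\epsilon$. Therefore
$$M^-_\epsilon-c_\epsilon-Ka_\epsilon\le\inf_xf(x,y_\epsilon)\le\underline V(f)\le\overline V(f)\le\sup_yf(x_\epsilon,y)\le M^+_\epsilon-c_\epsilon+Ka_\epsilon .$$
The extreme terms are finite and differ by $O(a_\epsilon)$. So $f$ has a value, and $(x_\epsilon,y_\epsilon)\in X_{Ca_\epsilon}\times Y_{Ca_\epsilon}$ for some $C$. It follows that
$$\lambda_-\le\liminf G(x_\epsilon),\qquad\limsup H(y_\epsilon)\le\lambda_+ .$$
For $y\in Y_\delta$ we have
$$a_\epsilon g(x_\epsilon,y)\le M^+_\epsilon-c_\epsilon-v+\delta+\sup|h_\epsilon-c_\epsilon| .$$
Letting $\delta\to0$ and arguing symmetrically, we get
$$G(x_\epsilon)-o(1)\le q_\epsilon\le H(y_\epsilon)+o(1).$$
It is now enough to prove $\lambda_+\le\lambda_-$.

Suppose that $\lambda_-<\alpha<\beta<\lambda_+$. Then every $X_\delta$, $\delta>0$, contains a point $u$ such that $g(u,\cdot)<\alpha$ on some $Y_{\delta'}$. Likewise, every $Y_\delta$ contains a point $w$ such that $g(\cdot,w)>\beta$ on some $X_{\delta'}$. Choose such points $u_0,w_1,u_1,\dots$ alternately, replacing $\delta$ by $\min(\delta,\delta')$ after each choice. The sets $X_\delta,Y_\delta$ are closed, so we obtain a ladder of $g$. This contradicts (a).

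(b) ⟹ (c). Take $a_\epsilon=\epsilon$ and $h_\epsilon=c_\epsilon=0$, and use the saddle points as a scheme.

(c) ⟹ (a). Suppose that $g$ has a ladder. We construct $f$ violating (c).

*Step 1. Homogenization.* Put
$$d=\frac{\beta-\alpha}{3},\qquad\kappa=\frac{d}{\sup g-\inf g},\qquad\rho=\kappa^3(\beta-\alpha).$$
Partition the range of $g$ into finitely many cells of diameter at most $\rho$. Color each pair $1\le i<j$ by the cells containing $g(u_i,w_j)$ and $g(u_j,w_i)$. Ramsey's theorem gives a monochromatic set $n_0<n_1<\cdots$. Replace $u_i$ by $u_{n_{2i}}$ and $w_j$ by $w_{n_{2j-1}}$. This is again a ladder. Any two values of $g$ on low pairs now differ by at most $\rho$, and the same holds for high pairs.

*Step 2. The prescribed value.* With the notation (4.3), let $\sigma_k=g(\xi_k,\zeta_k)$. Let $\gamma_k=\alpha+d$ for even $k$ and $\gamma_k=\beta-d$ for odd $k$. Define
$$r_0=1,\qquad\frac{r_{k+1}}{r_k}=\frac{\gamma_k-\sigma_k}{\gamma_{k+1}-\sigma_k}.$$
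Since $\sigma_k<\alpha$ for even $k$ and $\sigma_k>\beta$ for odd $k$, these ratios lie in $[\kappa,1-\kappa]$. Hence the intervals $I_k=\,]r_{k+1},r_k]$ partition $]0,1]$.

Let $\nu$ interpolate the values $\nu(r_k)=\gamma_kr_k$ linearly. Its slope on $I_k$ is $\sigma_k$, and $\alpha t<\nu(t)<\beta t$. Put $(x_t,y_t)=(\xi_k,\zeta_k)$ for $t\in I_k$.

*Step 3. Verification of (4.1).* Let $s<t$, with $t\in I_k$ and $s\in I_l$. The quotient $\Delta$ in (4.1) is a weighted mean of $\sigma_k,\dots,\sigma_l$. If $k=l$, both inequalities are equalities. Let $k<l$, and let $\sigma_*$ be the least of these slopes. It is attained at an even index.

Suppose first that no odd integer lies strictly between $k$ and $l$. Then $[k,l]$ contains exactly one even integer $n$, with $k\in\{n-1,n\}$ and $l\in\{n,n+1\}$. Thus $\xi_k=\xi_n$ and $\zeta_l=\zeta_n$, and $g(\xi_k,\zeta_l)=\sigma_*\le\Delta$.

Otherwise there is an odd $n$ with $k<n<l$ and $n\le k+2$. The interval $I_n$ is contained in $[s,t]$, and its length is at least $\kappa r_n\ge\kappa^3r_k\ge\kappa^3(t-s)$. By Step 1,
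$$\Delta\ge\sigma_*+\kappa^3(\sigma_n-\sigma_*)\ge\sigma_*+\rho\ge g(\xi_k,\zeta_l).$$
This proves the left inequality in (4.1). For the right one, use the largest slope and exchange even and odd, noting that $\xi_{n+1}=\xi_n$ and $\zeta_{n-1}=\zeta_n$ for odd $n$.

*Step 4. Saddle points.* Let $f$ be given by Lemma 4.2. A point $y\in\overline W\setminus W$ lies in the closure of every tail of $(w_j)$. By (3.2),
$$(f+tg)(x_t,y)=tg(x_t,y)<\alpha t<\nu(t).$$
Similarly, $(f+tg)(x,y_t)>\beta t>\nu(t)$ for $x\in\overline U\setminus U$. Thus (4.2) holds for all $x,y$, and $(x_t,y_t)$ is a saddle point of $f+tg$ with value $\nu(t)$.

*Step 5. Semicontinuity.* The point $u_i$ is not in the closure of $\{u_n:n>i\}$, because $g(\cdot,w_{i+1})>\beta$ on that closure and $g(u_i,w_{i+1})<\alpha$. So the $u_i$ are distinct and isolated in $\overline U$.

Fix $j$. For $i\ge j$ we have $f^-(u_i,w_j)\le0$, since $g(u_i,w_j)>\beta$. Also $f^+(u_i,w_j)\to0$ as $i\to\infty$, since $g$ is bounded and $x_s=u_i$ forces $s\le r_{2i-1}$. Hence $f(u_i,w_j)\to0$. As $f(\cdot,w_j)$ vanishes on $\overline U\setminus U$, it is continuous on $\overline U$. For $y\in\overline W\setminus W$, the function $f(\cdot,y)$ is zero on $\overline U$. The second variable is treated symmetrically, so $f\in\mathcal F$.

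Finally, $g$ is bounded and $\nu(t)\to0$, so $f$ has the value $0$. The quotients $\nu(r_k)/r_k=\gamma_k$ do not converge, and (c) fails. □

Condition (a) holds in many noncompact situations.

**Proposition 4.3.** *A bounded function $g$ has no ladder in either of the following cases.*

*(1) The spaces $X,Y$ are arbitrary and $g(x,y)=\varphi(x)-\psi(y)+\langle P(x),Q(y)\rangle$. Here $\varphi,\psi$ are bounded, and $P,Q$ are maps with bounded ranges in a reflexive Banach space and its dual.*

*(2) The space $X$ is a weakly compact convex subset of a Banach space with its weak topology, $Y$ is arbitrary, and every $g(\cdot,y)$ is convex and $1$-Lipschitz.*

*Proof.* Suppose that a ladder exists.

(1) Pass to a subsequence along which $\varphi(u_n)$ and $\psi(w_n)$ converge and $P(u_n)$ and $Q(w_n)$ converge weakly. The two iterated limits of $g(u_i,w_j)$ then coincide. But one is at most $\alpha$ and the other is at least $\beta$.

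(2) Let $\bar u$ be a weak cluster point of $(u_i)$. By Mazur's theorem, some $x\in\operatorname{conv}\{u_0,\dots,u_n\}$ satisfies $\|x-\bar u\|<\beta-\alpha$. Yet $g(x,w_{n+1})<\alpha$ and $g(\bar u,w_{n+1})>\beta$. □

**Remark 4.4.** The uniform condition on $h_\epsilon$ in Theorem 4.1 cannot be weakened to (1.1). Let $X=\{1,2,\dots\}$, let $Y$ be a point, and take $f(n)=1/n$, $g=0$, $a_\epsilon=\epsilon$, $c_\epsilon=0$. Let $h_\epsilon(n)$ be $0$ for $n\le N_\epsilon$ and $1$ otherwise, where the integers $N_\epsilon$ tend to infinity. Then (1.1) holds, but the exact minimizers give $q_\epsilon=1/(\epsilon N_\epsilon)$, which need not converge. This is why Theorem 3.3 uses the functions $g_\epsilon$.

## 5. Fluctuations of the first order term

In this section $h_\epsilon=0$ and $g$ is any real valued function. If $f$ has a value $v$, put
$$q(t)=\frac{V(f+tg)-v}{t}$$
at those $t>0$ where $f+tg$ has a value. For $\alpha<\beta$, the *crossing number* $N(q;\alpha,\beta)$ is the supremum of the integers $m\ge0$ for which the domain of $q$ contains points
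$$s_0>t_1>s_1>\dots>s_{m-1}>t_m,\qquad q(s_i)<\alpha,\quad q(t_j)>\beta .\tag{5.1}$$
Let $L_g(\alpha,\beta)$ be the supremum of the integers $m\ge0$ for which there are $u_0,\dots,u_m$ and $w_1,\dots,w_m$ with $g<\alpha$ on low pairs and $g>\beta$ on high pairs. We call such a configuration a *finite ladder of height $m$*.

We shall use the following observation. If $A,B$ are real, $\sup_y(f+sg)(u,y)\le A$ and $\inf_x(f+tg)(x,w)\ge B$, then $f(u,w)$ is finite and
$$(s-t)\,g(u,w)\le A-B.\tag{5.2}$$

**Theorem 5.1.** *For every real valued $g$ and all $\alpha<\beta$,*
$$\sup_fN(q;\alpha,\beta)=L_g(\alpha,\beta),$$
*where $f$ ranges over all functions having a value. The supremum is unchanged if $f$ must also belong to $\mathcal F$ and have a saddle point.*

*Proof.* Suppose that (5.1) holds, and put $s_m=0$. Choose $v'>v$ such that $V(f+t_jg)>v'+\beta t_j$ for all $j$. There are $u_0,\dots,u_m$ and $w_1,\dots,w_m$ with
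$$\sup_y(f+s_ig)(u_i,y)<v'+\alpha s_i,\qquad\inf_x(f+t_jg)(x,w_j)>v'+\beta t_j .$$
By (5.2),
$$(s_i-t_j)\,g(u_i,w_j)<\alpha s_i-\beta t_j\le\min\{\alpha(s_i-t_j),\beta(s_i-t_j)\}.\tag{5.3}$$
The factor $s_i-t_j$ is positive for $i<j$ and negative for $i\ge j$. So these points form a finite ladder of height $m$.

Conversely, take a finite ladder of height $m\ge1$. It is still a finite ladder for some levels $\alpha'<\alpha$ and $\beta'>\beta$. Use the staircase (4.3) for $0\le k\le2m-1$. For $k\le2m-2$ put $\gamma_k=\alpha'$ if $k$ is even and $\gamma_k=\beta'$ if $k$ is odd. Put $\gamma_{2m-1}=g(u_m,w_m)$.

For $k<l$ we have $g(\xi_k,\zeta_l)<\gamma_k<g(\xi_l,\zeta_k)$. We can therefore choose $1=r_0>\dots>r_{2m-1}>0$ successively, so small that
$$g(\xi_k,\zeta_l)<\frac{\gamma_kr_k-\gamma_lr_l}{r_k-r_l}<g(\xi_l,\zeta_k)\qquad(k<l).$$
Attach to $r_k$ the point $(\xi_k,\zeta_k)$ and the value $\gamma_kr_k$. Attach to $0$ the point $(u_m,w_m)=(\xi_{2m-1},\zeta_{2m-1})$ and the value $0$. Then (4.1) holds. Lemma 4.2 gives $f\in\mathcal F$ with a saddle point, with value $0$, and with $q(r_k)=\gamma_k$. Hence $N(q;\alpha,\beta)\ge m$. □

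For the regularizers of Tikhonov's method, such as $\|x\|^2-\|y\|^2$, one can bound the whole variation. Write $r^+=\max(r,0)$.

**Theorem 5.2.** *Let $g(x,y)=\varphi(x)-\psi(y)$ with $\varphi,\psi\ge0$, and let $f$ have a value. Put*
$$\varphi_*=\sup_{\delta>0}\inf_{X_\delta}\varphi,\qquad\psi_*=\sup_{\delta>0}\inf_{Y_\delta}\psi .$$
*For all $\tau_0>\dots>\tau_n$ in the domain of $q$,*
$$\sum_{k=1}^n\big(q(\tau_k)-q(\tau_{k-1})\big)^+\le\varphi_*,\qquad\sum_{k=1}^n\big(q(\tau_{k-1})-q(\tau_k)\big)^+\le\psi_* .$$
*In particular, if $(x^*,y^*)$ is a saddle point of $f$, the total variation of $q$ is at most $\varphi(x^*)+\psi(y^*)$.*

*Proof.* By symmetry it suffices to prove the first inequality. We may suppose that $\varphi_*<\infty$ and that the sum is positive. Grouping the maximal runs of positive increments, write the sum as
$$\sum_{j=1}^m\big(q(t_j)-q(s_{j-1})\big).$$
Here $s_0>t_1>s_1>\dots>t_m$, with $q(s_{j-1})\le q(t_j)$ for all $j$ and $q(s_j)\le q(t_j)$ for $j<m$. Put $s_m=0$ and read $s_mq(s_m)$ as $0$.

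Given $\rho>0$, choose points with
$$\sup_y(f+s_ig)(u_i,y)\le v+s_iq(s_i)+\rho,\qquad\inf_x(f+t_jg)(x,w_j)\ge v+t_jq(t_j)-\rho .$$
The point $u_m$ may be any element of $X_\rho$, so we can require $\varphi(u_m)\le\varphi_*+\rho$. By (5.2),
$$(s_i-t_j)\,g(u_i,w_j)\le s_iq(s_i)-t_jq(t_j)+2\rho .$$
Taking $i=j-1$ and $i=j$, with the $s_i,t_j$ fixed, we find
$$g(u_{j-1},w_j)\le q(s_{j-1})+O(\rho),\qquad g(u_j,w_j)\ge q(t_j)-O(\rho).$$
Consequently,
$$q(t_j)-q(s_{j-1})\le\varphi(u_j)-\varphi(u_{j-1})+O(\rho).$$
The right sides add up to at most $\varphi_*+O(\rho)$. Let $\rho\to0$. □

**Example 5.3.** Both bounds can be approached simultaneously. On $\mathbb R\times\mathbb R$ take $f=(x-1)^2-b(y-1)^2$ with $0<b<1$, and $g=x^2-y^2$. Then $\varphi_*=\psi_*=1$ and
$$q(t)=\frac1{1+t}-\frac b{b+t}.$$
This function tends to $0$ at both ends of $]0,\infty[$, while $q(\sqrt b)\to1$ as $b\to0$.

## 6. The convex case

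We now drop the hypothesis on the duality gap and study the upper value alone. Let $X$ be a nonempty closed bounded convex subset of a real Banach space $E$.

A triple $(Y,f,g)$ is *admissible* if $Y$ is any nonempty set and the functions $f,g:X\times Y\to\mathbb R$ satisfy the following conditions: both are convex in $x$, the function $g$ is bounded and $1$-Lipschitz in $x$, and $v=\overline V(f)$ is finite. The quotient
$$\bar q(t)=\frac{\overline V(f+tg)-v}{t}$$
is then defined and bounded on $]0,\infty[$.

Let $J_X(\delta)$ be the supremum of the integers $m\ge0$ for which there are $u_0,\dots,u_m\in X$ with
$$\operatorname{dist}(\operatorname{conv}\{u_i:i<j\},\operatorname{conv}\{u_i:i\ge j\})>\delta\qquad(1\le j\le m).\tag{6.1}$$

**Theorem 6.1.** *(i) For $\alpha<\beta$, the supremum of $N(\bar q;\alpha,\beta)$ over all admissible triples equals $J_X(\beta-\alpha)$.*

*(ii) A development $\overline V(f+tg)=v+\lambda t+o(t)$ exists for every admissible triple if and only if $X$ is weakly compact. If $X$ is not weakly compact, there is a counterexample in which $Y$ is compact and convex, $f$ and $g$ are affine and continuous in each variable, and $f+tg$ has a value for every $t\ge0$.*

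*(iii) If $X$ is the unit ball of an infinite dimensional Hilbert space, then*
$$\ln J_X(\delta)=\frac\pi\delta+O\Big(\ln\frac1\delta\Big)\qquad(\delta\to0).$$

**Remark 6.2.** The constant $\pi$ in (iii) comes from known work. Forster, Schmitt, Simon and Suttorp [7] found the optimal margin of the triangular pattern for hyperplanes through the origin. We include a short proof covering affine hyperplanes. Its lower bound uses the classical square root factorization of the triangular matrix (see [2]).

**Lemma 6.3.** *Let $(Y,f,g)$ be admissible, $\alpha<\beta$, $v'\in\mathbb R$, $t>0$ and $\overline V(f+tg)>v'+\beta t$. Suppose that finitely many $u_i\in X$ and $s_i\ge0$ satisfy $\sup_y(f+s_ig)(u_i,y)\le v'+\alpha s_i$. If*
$$x'\in\operatorname{conv}\{u_i:s_i>t\},\qquad x''\in\operatorname{conv}\{u_i:s_i<t\},$$
*then $\|x'-x''\|>\beta-\alpha$.*

*Proof.* Let $Z$ consist of $x''$ and the $u_i$. For every probability vector $p$ on $Z$, convexity gives
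$$\sup_y\sum_{z\in Z}p_z(f+tg)(z,y)\ge\overline V(f+tg).$$
Apply Theorem 2.2 to the simplex on $Z$ and the finitely supported probabilities on $Y$. We obtain such a probability $\mu$ for which $\hat f=\int f(\cdot,y)\,d\mu$ and $\hat g=\int g(\cdot,y)\,d\mu$ satisfy
$$\hat f(z)+t\hat g(z)>v'+\beta t\quad(z\in Z),\qquad\hat f(u_i)+s_i\hat g(u_i)\le v'+\alpha s_i .$$
As in (5.3), $\hat g(u_i)<\alpha$ if $s_i>t$, and $\hat g(u_i)>\beta$ if $s_i<t$. In the latter case the second inequality also gives $\hat f(u_i)\le v'$.

By convexity, $\hat g(x')<\alpha$ and $\hat f(x'')\le v'$. The first inequality at $z=x''$ then gives $\hat g(x'')>\beta$. Since $\hat g$ is $1$-Lipschitz, the lemma follows. □

*Proof of Theorem 6.1. Step 1. From crossings to separated hulls.* Suppose that (5.1) holds for $\bar q$. Put $s_m=0$, and choose $v'$ and $u_0,\dots,u_m$ as in the proof of Theorem 5.1, with $\overline V$ in place of $V$. Lemma 6.3 with $t=t_j$ gives (6.1) for $\delta=\beta-\alpha$, the convex hulls being compact. Thus $N(\bar q;\alpha,\beta)\le J_X(\beta-\alpha)$.

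If $\bar q$ has no limit at $0$, there are $\alpha<\beta$ and an infinite sequence as in (5.1). Choose the $u_i$ with $v'=v$. Lemma 6.3, applied to finite subfamilies, shows that all the distances in Theorem 2.3 are at least $\beta-\alpha$. Hence $X$ is not weakly compact.

*Step 2. From separated hulls to crossings.* Let $\alpha<\beta<\beta'$. Suppose that $(u_i)$ is a finite or infinite sequence, with at least two terms, for which all the distances in (6.1) exceed $\beta'-\alpha$. In (i), such a $\beta'$ exists because finitely many strict inequalities are involved. In (ii), Theorem 2.3 provides an infinite sequence, and we choose the three levels close enough together.

By the Hahn–Banach theorem there are affine functions $e_j$, with linear parts of norm one, such that
$$e_j(u_i)<\alpha\quad(i<j),\qquad e_j(u_i)>\beta'\quad(i\ge j).$$
Each $e_j$ takes the value $\alpha$ somewhere in the bounded set $X$. So the $e_j$ are bounded in the space $\mathcal A=E^*\times\mathbb R$ of continuous affine functions.

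Choose positive numbers $1=s_0>t_1>s_1>\cdots$ successively, each at most half its predecessor, such that
$$\beta't_j+(s_i-t_j)\,e_j(u_i)<\alpha s_i\quad\text{for all }i,j.\tag{6.2}$$
This is possible because each choice involves finitely many conditions. For $i<j$ the inequality holds when $t_j$ is small, and for $i\ge j$ it holds when $s_i$ is small.

Let $Y\subset\mathcal A\times\mathcal A$ be the weak\* closed convex hull of $(0,\alpha-1)$ and the pairs $(t_j(\beta'-e_j),e_j)$. It is weak\* compact. For $y=(y_1,y_2)\in Y$ put $f(x,y)=y_1(x)$ and $g(x,y)=y_2(x)$. The triple is admissible, and Theorem 2.2, applied to $-(f+tg)$ with $K=Y$, shows that every $f+tg$ has a value. Moreover,
$$\sup_y(f+tg)(x,y)=\max\Big\{(\alpha-1)t,\ \sup_j\big[\beta't_j+(t-t_j)e_j(x)\big]\Big\}.$$
Thus $v\ge0$ and $\overline V(f+t_jg)\ge\beta't_j$. By (6.2), $\overline V(f+s_ig)\le\alpha s_i$, with strict inequality if the sequence is finite.

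For a finite sequence $u_0,\dots,u_m$, evaluation at $x=u_m$ and $t=0$ gives $v=0$. Hence $N(\bar q;\alpha,\beta)\ge m$, which proves (i). For an infinite sequence, $v=\lim\overline V(f+s_ig)\le0$, so again $v=0$. Then $\bar q(s_i)\le\alpha$ and $\bar q(t_j)\ge\beta'$, which proves (ii).

*Step 3. The lower bound in (iii).* Let $b_k=4^{-k}\binom{2k}k$ for $k\ge0$, and $b_k=0$ for $k<0$. These are the coefficients of $(1-z)^{-1/2}$, so $\sum_kb_kb_{n-k}=1$ for $n\ge0$. Wallis's inequality gives $b_k^2\le1/(\pi k)$ for $k\ge1$, and therefore
$$\Gamma:=\sum_{k=0}^{m-1}b_k^2\le1+\frac{1+\ln m}\pi .$$
In $\mathbb R^m$ put
$$u_i=\Gamma^{-1/2}(b_{i-k})_{k=1}^m\quad(0\le i\le m),\qquad w_j=\Gamma^{-1/2}(b_{k-j})_{k=1}^m\quad(1\le j\le m).$$
These vectors have norm at most one. The product $\langle u_i,w_j\rangle$ equals $0$ for $i<j$ and $1/\Gamma$ for $i\ge j$. So the distances in (6.1) are at least $1/\Gamma$, and $J_X(\delta)\ge m$ whenever $\ln m<\pi/\delta-\pi-1$.

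*Step 4. The upper bound in (iii).* Let (6.1) hold with $m\ge1$ and $0<\delta<1/2$. There are unit vectors $w_j$ and numbers $\theta_j\in[-1,1]$ with
$$\langle u_i,w_j\rangle\le\theta_j-\delta/2\quad(i<j),\qquad\langle u_i,w_j\rangle\ge\theta_j+\delta/2\quad(i\ge j).$$
Some interval of length $\delta^2$ contains $\theta_j$ for $n\ge m/\lceil2\delta^{-2}\rceil$ indices $j$. Keep the pairs $(u_j,w_j)$ with these indices and number them $1,\dots,n$ in order. For $k>l$,
$$\langle u_k,w_l\rangle-\langle u_l,w_k\rangle\ge\delta-\delta^2 .$$
Apply Theorem 2.4 in each coordinate, followed by the Cauchy–Schwarz inequality. This gives
$$\pi n\ge\sum_{k\ne l}\frac{\langle u_k,w_l\rangle}{k-l}\ge(\delta-\delta^2)\sum_{r=1}^{n-1}\frac{n-r}r\ge(\delta-\delta^2)\,n(\ln n-1).$$
Hence $\ln n\le\pi/\delta+O(1)$, and $\ln m\le\pi/\delta+2\ln(1/\delta)+O(1)$. □

**Corollary 6.4.** *A real Banach space is reflexive if and only if the upper value has a first order development for every admissible triple on its closed unit ball.*

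*Proof.* The ball is weakly compact exactly when the space is reflexive. Apply Theorem 6.1(ii). □
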